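# Pareto fronts of strictly convex quadratic biobjective problems under box and ball uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine which curves are robust Pareto fronts of convex quadratic problems with two objectives whose Hessians are positive definite. The uncertainty acts affinely on the linear and constant terms, the numbers of variables and constraints are arbitrary, and neither a constraint qualification nor any smoothness of the front is assumed. Under spectrahedral uncertainty, the fronts are exactly the compact, decreasing, strongly convex semialgebraic arcs, and each of them already arises from linear constraints with disc uncertainty. Under polytopic uncertainty, in particular box uncertainty, the class is much smaller. The path of robust Pareto solutions consists of finitely many pieces, each of which continues analytically beyond both of its ends. An arc as above is a front exactly when it splits into such pieces, the tangents of each extended piece support all real branches of its algebraic curve, and these branches go to infinity only in strictly positive directions.

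**Keywords** Multiobjective program · Robust optimization · Pareto front · Second-order cone · Real algebraic curve

**Mathematics Subject Classification** 90C29 · 90C17 · 90C31 · 14P10

## 1 Introduction

The Pareto front of a multiobjective problem displays the trade-offs open to a decision maker. When the data are uncertain, the minmax approach replaces each objective by its worst case and enforces the constraints in every scenario (Ben-Tal et al., 2009; Kuroiwa and Lee, 2012; Ehrgott et al., 2014). The resulting front depends on the uncertainty sets chosen by the modeller.

Chuong et al. (2022) developed this approach for convex quadratic data and spectrahedral uncertainty sets. They derived optimality conditions, specialized them to balls and boxes, and computed points of the front by semidefinite programming. Balls and boxes play parallel roles in their theory. We ask the inverse question: *which curves are fronts of their model, and does the front reveal the type of uncertainty?*

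Earlier work on the shape of fronts starts from a given problem. Touré et al. (2019) and Auger et al. (2026) studied Pareto sets for convex quadratic objectives, and van Rooij et al. (2026) computed algebraic equations of fronts by elimination. Inverse questions have been studied for lifts of convex sets (Helton and Nie, 2010; Gouveia et al., 2013). In particular, Scheiderer (2021) proved that every closed convex semialgebraic subset of the plane has a second-order cone lift. Scheiderer (2025) obtained the same conclusion for Nash-smooth, positively curved semialgebraic convex bodies in all dimensions.

We answer the question completely for two objectives with positive definite Hessians. Under this assumption we prove three results.

- With polytopic uncertainty, the path of robust Pareto solutions has convergent one-sided power series at every point, however degenerate the active constraints are (Theorem 3.1).
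- Polytopic fronts are characterized by three conditions on their pieces and on the algebraic curves containing them (Theorem 4.1). These curves may be unbounded and may have arbitrary singularities on the front.
- Ball uncertainty, even with two-dimensional balls, produces every front that spectrahedral uncertainty can produce. The only restrictions on such a front are monotonicity, semialgebraicity and strong convexity (Theorem 5.1).

The closest earlier result is that of Scheiderer (2021), which realizes convex semialgebraic arcs as fronts with *linear* objectives. It does not settle our question. A positive definite objective charges for every auxiliary variable of a lift, and this charge changes the front in general. Moreover, conic constraints are unavailable under polytopic uncertainty. We borrow Scheiderer's method of treating the tangent at a variable point as a tensor, and Step 1 of the proof of Theorem 5.1 adapts his positivity argument. To handle the auxiliary variables, we combine this method with tensor powers of a spherical embedding.

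Section 2 introduces the model and the tools. Sections 3, 4 and 5 contain the three theorems, and Sect. 6 lists open cases. The Appendix gives examples.

## 2 Preliminaries and robust Pareto fronts

We write $G[z]:=z^TGz$, without conjugation when $z$ is complex. A *Nash* function is an analytic semialgebraic function. Standard facts on semialgebraic sets can be found in Bochnak et al. (1998).

The robust problem of Chuong et al. (2022), with two objectives, is
$$\min_{x\in C}\,(F_1(x),F_2(x)),\qquad F_r(x):=\max_{u\in\Omega_r}f_r(x,u),\tag{RP}$$
where $C:=\{x\in\mathbb R^n\mid g_l(x,v)\le0\ \text{for all } v\in\Theta_l \text{ and all } l\}$ involves finitely many indices $l$, and
$$f_r(x,u)=Q^r[x]+a_{r0}(x)+\sum_iu_ia_{ri}(x),\qquad g_l(x,v)=M^l[x]+b_{l0}(x)+\sum_jv_jb_{lj}(x).$$
Here $a_{ri},b_{lj}$ are affine, $M^l\succeq0$, and $\Omega_r,\Theta_l$ are nonempty compact spectrahedra. The *front* is the image under $(F_1,F_2)$ of the set of Pareto solutions. **Throughout, we assume that $Q^1,Q^2\succ0$**, and we exclude the trivial cases in which $C$ is empty or the front is one point.

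We call (RP) *polytopic* if all uncertainty sets are polytopes. Our constructions produce problems in two special classes.

- **(B)** The constraints are certain, and $\Omega_1,\Omega_2$ are boxes.
- **(D)** The objectives are certain with $Q^1=Q^2$, all $M^l$ vanish, and every $\Theta_l$ is the unit disc in $\mathbb R^2$.

**Definition 2.1** (*Profiles*) A function $\varphi$ on $I=[t_1,t_2]$, $t_1<t_2$, is *admissible* if it is semialgebraic and strongly convex, and its difference quotients lie in $[0,1]$. Put $y(t):=(\varphi(t),\varphi(t)-t)$. We call $\varphi$ the *profile* of (RP) if the front equals $y(I)$.

Thus fronts are parametrized by $t=y_1-y_2$. Where $\varphi$ is differentiable, we define the weights and the tangent functional by
$$\alpha_1:=1-\varphi',\qquad\alpha_2:=\varphi',\qquad\ell_a(y):=\sum_{r=1}^2\alpha_r(a)\,(y_r-y_r(a)).$$
Equivalently, $\ell_a(y)=y_1-\varphi(a)-\varphi'(a)(y_1-y_2-a)$.

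**Proposition 2.2** *Every problem (RP) has an admissible profile. It is given by*
$$\varphi(t)=\min_{x\in C}\max\{F_1(x),F_2(x)+t\},\qquad t\in I.\tag{2.1}$$
*The minimizer $x(t)$ is unique, and $t\mapsto x(t)$ is a continuous semialgebraic parametrization of the Pareto solutions.*

**Proof** Let $x^r$ minimize $F_r$ on $C$, and put $t_r:=(F_1-F_2)(x^r)$. By strong convexity, $x(t)$ is unique and continuous. It is semialgebraic by the Tarski–Seidenberg theorem, and it is a Pareto solution by uniqueness.

For $t\in[t_1,t_2]$ the two terms in (2.1) agree at $x(t)$. Indeed, if the first were larger, then $x(t)=x^1$ and $t<t_1$, and the other case is symmetric. Conversely, if $x$ is a Pareto solution, comparison with $x^1$ and $x^2$ shows that $t:=(F_1-F_2)(x)$ lies in $I$, and $x$ solves (2.1).

By (2.1), $\varphi$ is nondecreasing and $\varphi(t)-t$ is nonincreasing. Testing with the midpoint of $x(t)$ and $x(t')$ gives
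$$\varphi\big(\tfrac{t+t'}2\big)\le\tfrac12\varphi(t)+\tfrac12\varphi(t')-c\|x(t)-x(t')\|^2$$
with a constant $c>0$. Since $F_1-F_2$ is Lipschitz on the compact set $x(I)$, we have $|t-t'|\le c'\|x(t)-x(t')\|$. Hence $\varphi$ is strongly convex. □

The next lemma reduces our constructions to short arcs.

**Lemma 2.3** (Recognition and pasting) *Let $\varphi$ be admissible on $I=[t_1,t_2]$.*

(i) *Let $\varphi$ be differentiable, and let a problem attain every value $y(t)$, $t\in I$. Suppose that each attained value $y$ satisfies $\ell_t(y)\ge0$ for all $t\in I$, and that either $y_1-y_2\in I$ or $y_r\ge y_r(t_r)$ for $r=1,2$. Then $\varphi$ is the profile of the problem.*

(ii) *Fix one of the classes (B), (D). Suppose that, for every $\bar t\in I$, the restriction of $\varphi$ to each sufficiently short subinterval with endpoint $\bar t$ is a profile in this class. Then so is $\varphi$.*

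**Proof** (i) Let $y$ be attained and put $t:=y_1-y_2$. If $t\in I$, then $\ell_t(y)\ge0$ means $y\ge y(t)$. If $t<t_1$, then $y_1\ge y_1(t_1)$ gives $y\ge y(t_1)$. The case $t>t_2$ is symmetric. Finally, no point of $y(I)$ dominates another.

(ii) By Cousin's lemma, $I$ splits into finitely many consecutive intervals $I_j$ on which $\varphi$ is a profile. Take the product of the corresponding feasible sets and add the objectives. This preserves each class. The new upper image $F(C)+\mathbb R^2_+$ is the closed convex set $\sum_j(y(I_j)+\mathbb R^2_+)$.

For a nonzero weight $\alpha\ge0$, let $t_\alpha$ minimize $\alpha^Ty(t)$ on $I$. The minimizer on $I_j$ is the point of $I_j$ nearest to $t_\alpha$. The values of $y$ at these points add up to $y(t_\alpha)+y^*$, where $y^*$ is the sum of the values at the interior division points. So the upper image is $y^*+y(I)+\mathbb R_+^2$, and it remains to subtract $y^*$ from the objectives. □

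**Kernels.** Let $\mathcal O$ be the ring of real convergent power series in one variable. For a subspace $E\subset\mathcal O$, we identify $\mathcal O\otimes E$ with the space of finite sums $\sum c_i(a)e_i(\tau)$, where $c_i\in\mathcal O$ and $e_i\in E$. We omit the argument $\tau$ and write
$$\delta e:=e(\tau)-e(a).$$

If $E$ is finite-dimensional and contains $1$, let $\mathbb A_E$ be the affine space of linear functionals $x$ on $E$ with $x(1)=1$. It will serve as the decision space. Each $e\in E$ defines an affine function $\hat e(x):=x(e)$ on it. Evaluation at a small real number $a$ defines a point $x(a)\in\mathbb A_E$.

For subspaces $V,W$ of a ring, $VW$ is the span of all products, and $W^D$ is defined accordingly.

**Lemma 2.4** (Spherical generators) *Let $B_0$ be a finitely generated $\mathbb R$-domain of dimension one whose set of real points is compact. Let $B$ be a subalgebra containing a nonzero ideal $\mathfrak c$ of $B_0$. Then $B$ is generated by a finite tuple $\sigma$ with $\|\sigma\|^2=1$ whose span $W$ contains $1$. In particular, $B$ is the increasing union of the spaces $W^D$.*

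**Proof** Since $B_0/\mathfrak c$ is finite-dimensional, $B_0$ is a finite $B$-module. By the Artin–Tate lemma, $B$ has a finite generating tuple $\zeta$, in which we include $1$. Only finitely many real points of $B$ annihilate $\mathfrak c$. Every other real point extends to $B_0$, because $B_0\subset B[1/c]$ for $0\ne c\in\mathfrak c$. Thus $\|\zeta\|<R$ on the real points of $B$, for some $R$.

A polynomial that is strictly positive on a compact real algebraic set is a sum of squares modulo the defining equations (Schmüdgen, 1991). Hence $R^2-\|\zeta\|^2=\|\zeta'\|^2$ for a tuple $\zeta'$ in $B$. Take $\sigma:=(\zeta,\zeta')/R$. □

## 3 Analytic continuation of robust Pareto solutions

Directional expansions of solutions are a classical topic of perturbation analysis (Bonnans and Shapiro, 2000). If the active gradients are linearly independent, the implicit function theorem gives one-sided power series. In general, semialgebraicity gives only Puiseux series. We show that under polytopic uncertainty no fractional exponent occurs.

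**Theorem 3.1** (Continuation across breakpoints) *Let (RP) be polytopic with $Q^1,Q^2\succ0$. Fix $\bar t\in I$ and a side of $\bar t$ on which $I$ continues. The restrictions of $x(\cdot)$ and $\varphi$ to a short closed interval on that side, with endpoint $\bar t$, extend to Nash maps on an open interval $U\ni\bar t$. For some vertices $u^r\in\Omega_r$ and matrices $H(a)\succ0$, the extensions satisfy*
$$y_r(t)=f_r(x(t),u^r),\qquad\ell_a(y(t))=H(a)[x(t)-x(a)]\qquad(a,t\in U).\tag{3.1}$$

**Proof** Problem (2.1) consists in minimizing $s$ subject to finitely many inequalities $c_i(x,s,t)\le0$. The $c_i$ are the functions
$$f_1(x,u)-s,\qquad f_2(x,u)+t-s,\qquad g_l(x,v),$$
where $u$ and $v$ run over the vertices of the uncertainty sets.

A function $g_l(\cdot,v)$ that vanishes at a relative interior point of $C$ vanishes on $C$ by convexity, and hence on its affine hull. We restrict to this hull and discard such functions. The remaining system has a Slater point, uniformly in $t\in I$. Therefore Lagrange multipliers exist and are uniformly bounded.

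By Carathéodory's theorem, we can choose multipliers $\lambda(t)$, semialgebraic in $t$, so that the gradients $\nabla_{x,s}c_i$ indexed by their support are linearly independent. On a short open interval adjacent to $\bar t$ on the chosen side, the support is a fixed set $K$. With $s=\varphi(t)$, we have on this interval
$$c_i(x,s,t)=0\quad(i\in K),\qquad\nabla_{x,s}\Big(s+\sum_{i\in K}\lambda_ic_i\Big)=0.\tag{3.2}$$

Let $H(\lambda)$ be the matrix of the quadratic part of the Lagrangian, and let $\alpha(\lambda)$ be its coefficient of $t$. For any two *complex* solutions of (3.2), Taylor's formula for the Lagrangian gives
$$\tilde s-s-\alpha(\lambda)(\tilde t-t)=H(\lambda)[\tilde x-x].\tag{3.3}$$

The bounded semialgebraic functions $x,s,\lambda$ are real convergent power series in $\tau$, where $t=\bar t\pm\tau^e$ for some integer $e\ge1$. The value $H_0$ of $H(\lambda)$ at $\tau=0$ is a convex combination of $Q^1$ and $Q^2$ plus a positive semidefinite matrix. Thus $H_0\succ0$.

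Replace $\tau$ by $\zeta\tau$, where $\zeta$ is a primitive $e$th root of unity. This gives a second solution of (3.2) with the same $t$. Applying (3.3) in both orders and adding, we obtain
$$\big(H(\lambda)+H(\tilde\lambda)\big)[\tilde x-x]=0.\tag{3.4}$$
Suppose that the series $x$ has a nonzero term $d\tau^j$ with $e\nmid j$, and take $j$ minimal. Then the coefficient of $\tau^{2j}$ in (3.4) is $2(\zeta^j-1)^2H_0[d]$. It is nonzero because $d$ is real, a contradiction. So $x$ is a power series in $t-\bar t$.

The set $K$ contains a constraint involving $s$, so $s$ is also such a series. By Cramer's rule, $\lambda$ is meromorphic in $t$. Being bounded on one side, it is analytic. Hence (3.2) persists on an open interval $U\ni\bar t$, which we shrink so that $H(a):=H(\lambda(a))\succ0$ on $U$. The extensions remain algebraic and so are Nash.

Now (3.3) shows that $\alpha(\lambda(a))=\varphi'(a)$ and yields the second identity in (3.1). Since $0<\varphi'<1$ at points of differentiability in the interior of $I$, the set $K$ contains a constraint from each objective. This yields the first identity. □

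**Remark 3.2** The Pareto solution $x(t)$ minimizes the weighted sum with weights $(1-\alpha,\alpha)$ whenever $\alpha\in[0,1]$ is a subgradient of $\varphi$ at $t$. As $\varphi$ is strongly convex, the weighted-sum solution of a polytopic problem is therefore analytic in $\alpha$ on each of finitely many *closed* intervals covering $[0,1]$.

## 4 Pareto fronts under polytopic uncertainty

For a Nash function $\varphi$ on an open interval $U$, the arc $y(U)$ lies on a unique irreducible algebraic curve. We denote by $\Gamma$ the set of non-isolated real points of that curve.

**Theorem 4.1** (Classification of polytopic fronts) *For an admissible function $\varphi$ on $I$, the following statements are equivalent.*

(i) *$\varphi$ is the profile of a polytopic problem (RP) with $Q^1,Q^2\succ0$.*

(ii) *$\varphi$ is the profile of such a problem of class (B).*

(iii) *$I$ is a finite union of nondegenerate closed intervals, on each of which $\varphi$ is the restriction of a Nash function on a larger open interval $U$ with the following properties:*

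- (a) *$\varphi''>0$ on $U$;*
- (b) *$\ell_a\ge0$ on $\Gamma$ for every $a\in U$;*
- (c) *$\min\{y_1,y_2\}\ge c\|y\|-c'$ on $\Gamma$ for some constants $c,c'>0$.*

**Proof** The implication (ii) ⟹ (i) is trivial.

**[(i) ⟹ (iii)]** By compactness, it suffices to check (a)–(c) for the extensions in Theorem 3.1. Strong convexity gives (a) after shrinking $U$.

Let $Y$ and $\Gamma_{\mathbb C}$ be the complex Zariski closures of $\{(y(t),x(t))\mid t\in U\}$ and $y(U)$. Both are irreducible curves defined over $\mathbb R$. All but finitely many points of $\Gamma_{\mathbb C}$ have the same number $\nu$ of preimages in $Y$. By (3.1), the equations
$$y_r=f_r(x,u^r),\qquad\ell_a(y)=H(a)[x-x(a)]\tag{4.1}$$
hold on $Y$ for each $a\in U$.

As $H(a)\succ0$, the point $y(a)$ has exactly one real preimage. Non-real preimages occur in conjugate pairs, so $\nu$ is odd. Consequently, all but finitely many real points of $\Gamma_{\mathbb C}$ have a real preimage. At these points, (4.1) gives (b), and it gives (c) because $Q^1,Q^2\succ0$. Both inequalities extend to $\Gamma$ by continuity.

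**[(iii) ⟹ (ii)]** By Lemma 2.3(ii), it suffices to realize short subintervals of one piece with a given endpoint. After translating $y_2$, this endpoint is $0$. Note that $\alpha_1(0),\alpha_2(0)\ge0$. Put
$$\psi(t):=\varphi(t)-\varphi(0)-\varphi'(0)t,\qquad s:=\ell_0(y).$$

Let $\mathbb F_0=\mathbb R(y_1,y_2)$ be the function field of the curve, viewed as a field of meromorphic germs at $t=0$. Choose a prime $q\ge5$ that divides no pole order of $s$, and let
$$\mathbb F:=\mathbb F_0\big((1+s)^{1/q}\big),$$
with the real root. The real places of $\mathbb F$ form a compact one-dimensional manifold $X$. Inequalities (b) and (c) hold on $X$ wherever $y$ is finite. Expansion at $t=0$ defines a place $P_0\in X$, and kernels are formed with $\tau=t$.

We use two classical facts.

- By Artin's theorem, an element of $\mathbb F$ that is nonnegative on $X$ is a sum of squares in $\mathbb F$ (Bochnak et al., 1998, Sect. 6.1).
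- By strong approximation, finite Laurent jets at finitely many real places can be matched by an element of $\mathbb F$ with no other real poles (Stichtenoth, 2009, Theorem 1.6.5).

*Step 1: the branches through $y(0)$.* For small $\rho>0$, condition (b) gives on $X$
$$s\ge\psi(t)\ \text{ where }|t|\le\rho,\qquad s\ge\min\psi(\pm\rho)>0\ \text{ where }|t|\ge\rho.\tag{4.2}$$
So $t$ vanishes at all real zeros $P_0,\dots,P_k$ of $s$.

For $j\ge1$, the germ of $s-\psi(t)$ at $P_j$ is nonnegative. It is not identically zero: otherwise the generators of $\mathbb F$ would be the same series in $t$ at $P_j$ as at $P_0$, forcing $P_j=P_0$. Let $2n_j$ be its order. Fix $N\ge2$ larger than all these $n_j$, and put $n_0:=N$.

Let $p$ be the Taylor polynomial of degree $2N$ of $t\sqrt{(\psi-t^{2N})/t^2}$. Then $\psi-p^2=t^{2N}+O(t^{2N+1})$. Shrink $\rho$ so that $p^2<\psi$ for $0<|t|\le\rho$, and put
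$$\chi:=\frac{p(t)}{1+Kt^{2N}}.$$
This function is bounded on $X$, vanishes at every $P_j$, and is a local parameter at $P_0$. By (4.2), for large $K$ the function $s-\chi^2$ is positive on $X$ except for zeros of order $2n_j$ at $P_j$, $0\le j\le k$.

*Step 2: the branches at infinity.* Let $\Pi$ be the set of real poles of $y$. We split off squares from $y_1$ and $y_2$ to lower their pole orders. If $\Pi$ is empty, the tuples $\eta_r$ below are empty.

Let $\xi$ be a local parameter at $P\in\Pi$. By (c), $y_1$, $y_2$ and $s$ have poles of the same even order $2m$ at $P$, with positive leading coefficients. Let $\beta_P>0$ be the value of $y_1/y_2$ there, and put $\beta:=dy_1/dy_2=-\alpha_2/\alpha_1\in\mathbb F_0$. The ramification index of $P$ over $\mathbb F_0$ is divisible by $q$. Hence $m\ge5$ and
$$y_1/y_2=\beta_P+O(\xi^5),\qquad\beta=\beta_P+O(\xi^5).\tag{4.3}$$

Let $2n_P$ be the largest even integer smaller than $m$, so that $2m-4n_P\in\{2,4\}$. Define Laurent series
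$$\eta_{10}:=\sqrt{y_1-\xi^{-4n_P}},\qquad\eta_{20}:=\sqrt{\beta_P}\,\eta_{10}/\beta.\tag{4.4}$$
By (4.3), both series $y_r-\eta_{r0}^2$ have a pole of order $4n_P$ with positive leading coefficient. Moreover,
$$e_P:=\eta_{20}-\eta_{10}/\sqrt{\beta_P}$$
has pole order at most $m-5\le 2n_P$.

Take $\eta_{rj}:=\varepsilon\xi^{-j}$ for $1\le j\le2n_P$. For small $\varepsilon>0$, one more Laurent series $\eta_{r,2n_P+1}$, of pole order $2n_P$, can be chosen so that
$$y_r=\sum_j\eta_{rj}^2+\xi^{-2n_P}.$$

Replace these series by elements of $\mathbb F$ that agree with them modulo $\xi^m$ and have no other real pole. We keep the second relation in (4.4) exact, by making $\eta_{10}$ vanish to sufficient order at the real zeros of $\beta$. Do this for each $P\in\Pi$, and multiply all the resulting functions by
$$\frac{s^N}{K'+s^N}\in[0,1].$$
This preserves the approximations and the relation, and it creates zeros of order at least $2N$ at $P_0,\dots,P_k$. Let $\eta_r$ be the tuple of all the functions $\eta_{rj}$, for all $P$, and put
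$$\tilde y_r:=y_r-\|\eta_r\|^2,\qquad h:=s-\chi^2-\sum_r\alpha_r(0)\|\eta_r\|^2 .$$

Before the multiplication, $h=\xi^{-2n_P}+O(1)$ near $P$. So $h>0$ on a neighbourhood of $\Pi$ that does not depend on $K'$. Outside this neighbourhood, $s^{2N}/(s-\chi^2)$ is bounded, whence $\|\eta_r\|^2\le O(K'^{-2})(s-\chi^2)$. Therefore, for large $K'$, the function $h$ is nonnegative on $X$. Its real zeros are the $P_j$, with orders $2n_j$, and its real poles are the $P\in\Pi$, with orders $2n_P$.

*Step 3: a ring that joins the branches.* Write $h=\sum w_i^2$ in $\mathbb F$. At each real place, the order of $h$ is twice the least order of the $w_i$. We may assume that the $w_i$ span the finite-dimensional space of tuples of jets
$$\bigoplus_{j=0}^k\{\text{germs at }P_j\text{ of order}\ge n_j\}\big/\{\text{germs of order}\ge2n_j\}.\tag{4.5}$$
Indeed, take bounded functions $w'_i$ that span (4.5), and apply Artin's theorem to $h-\varepsilon\sum {w'_i}^2$ with $\varepsilon>0$ small.

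Choose a finite nonempty set $S$ of non-real places that contains the non-real zeros of $h$ and the non-real poles of all functions introduced so far. Let $B_0$ be the ring of functions with no poles outside $S$. It is a finitely generated Dedekind domain with set of real points $X$. Put
$$\mathfrak w:=\sum_iw_iB_0,\qquad\mathfrak c:=\mathfrak w\cap B_0,\qquad B:=\mathbb R[\chi]+\mathfrak c,\qquad\mathcal V:=\mathbb R[\chi]+\mathfrak w.$$

The fractional ideal $\mathfrak w$ consists of the functions of order at least $n_j$ at $P_j$, at least $-n_P$ at $P\in\Pi$, and at least $0$ elsewhere outside $S$. For $\mathfrak w^2$ these bounds are doubled. By (4.5), $\mathfrak w=\operatorname{span}(w)+\mathfrak c\mathfrak w=\sum w_iB$.

Take $\sigma$ and $W$ from Lemma 2.4 for the ring $B$, and put $\omega:=(\chi,w)$. Then
$$\|\omega\|^2=\chi^2+h,\qquad B\subset\mathcal V=\bigcup_D\big(\mathbb R+\operatorname{span}(\omega)W^D\big).\tag{4.6}$$

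Let $\mathcal Q$ be the span, with coefficients $c(a)\in\mathcal O$, of the kernels $\delta v\,\delta\tilde v$ with $v,\tilde v\in\mathcal V$. Define
$$Tv:=\delta v-\frac{v'(a)}{\chi'(a)}\,\delta\chi .$$
We claim that
$$a^{N-1}\,T\mathcal V\subset\mathcal Q,\qquad T(\mathbb R[\chi]+\mathfrak w^2)\subset\mathcal Q.\tag{4.7}$$

We have $T\chi=0$ and
$$T(v\tilde v)=v(a)T\tilde v+\tilde v(a)Tv+\delta v\,\delta\tilde v.$$
Hence $T\mathbb R[\chi]\subset\mathcal Q$. Moreover, the $\mathcal O$-module $\mathcal T$ generated by $T\mathcal V$ modulo $\mathcal Q$ is generated by the finitely many elements $T\sigma_j$ and $Tw_i$. Since elements of $\mathfrak w$ have order at least $N$ at $P_0$, the image of $T\mathfrak w^2$ lies in $a^N\mathcal T$.

For $v\in\mathfrak w$, there is a real $c$ with $\chi^{N-1}v-c\chi^{2N-1}\in\mathfrak w^2$. The choice of $c$ gives the required order at $P_0$, and the inequality $N-1\ge n_j$ gives it at the other $P_j$. Applying $T$ yields $a^{N-1}\mathcal T\subset a^N\mathcal T$. By Nakayama's lemma, $a^{N-1}\mathcal T=0$. This proves (4.7).

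*Step 4: a positive definite Gram matrix.* Consider the kernel
$$\Lambda_a:=\ell_a(y)-\sum_r\alpha_r(a)\|\delta\eta_r\|^2=\sum_r\alpha_r(a)\big(\delta\tilde y_r+2\eta_r(a)^T\delta\eta_r\big).\tag{4.8}$$
By (4.4), the two terms with $j=0$ that belong to $P$ add up to $2\alpha_2(a)\eta_{20}(a)\,\delta e_P$. Since $\eta_r(0)=0$, we get
$$\Lambda_a=\delta(\chi^2+h)+a\sum_ic_i(a)\,\delta e_i,$$
where $c_i\in\mathcal O$ and the $e_i$ run over $\tilde y_1,\tilde y_2$, the $e_P$, and the $\eta_{rj}$ with $j\ge1$.

All these $e_i$ lie in $\mathbb R[\chi]+\mathfrak w^2$. For $\tilde y_r$, note that $y_r$ is affine in $(s,t)$, that $s-\chi^2$ has order $2n_j$ at $P_j$, and that $t$ is a polynomial in $\chi$ up to $O(t^{2N})$. The remaining order conditions come from Step 2.

It follows that
$$\Lambda_a-\|\delta\omega\|^2=2\sum_i\omega_i(a)\,\delta\omega_i+a\sum_ic_i(a)\,\delta e_i.$$
The $\tau$-derivative of the left side vanishes at $\tau=a$. We may therefore replace $\delta$ by $T$ on the right, and (4.7) gives
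$$\Lambda_a-\|\delta\omega\|^2\in a\mathcal Q.\tag{4.9}$$

The error in (4.9) involves functions outside the span of $\omega$. To absorb it, put $z:=\omega\otimes\sigma^{\otimes D}$, whose entries span $\operatorname{span}(\omega)W^D$. With $\kappa:=\sigma(a)^T\sigma$, we have $2(1-\kappa)=\|\delta\sigma\|^2$, and so
$$\|\delta z\|^2-\|\delta\omega\|^2=2\,\omega(a)^T\omega\,(1-\kappa^D)=\sum_{i,j}\omega_i(a)\,\delta\sigma_j\cdot\Big(\omega_i\,\delta\sigma_j\sum_{l<D}\kappa^l\Big).\tag{4.10}$$
Each bracket is an $\mathcal O$-combination of entries of $z$ and vanishes at $\tau=a$. It is thus the same combination of entries of $\delta z$.

By (4.6), for large $D$ the span of $1$ and $z$ contains the $\sigma_j$ and the finitely many functions used in (4.9). Since $\omega(0)=0$, relations (4.9) and (4.10) give a symmetric analytic matrix $H(a)$ with
$$\Lambda_a=H(a)[z-z(a)],\qquad H(0)=\mathrm{Id}.\tag{4.11}$$

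*Step 5: the optimization problem.* Let $E$ be the span of $1,z,\eta_1,\eta_2,\tilde y_1,\tilde y_2$, and fix $r$. By Step 2, the principal parts along $\Pi$ of the entries of $\eta_r$ span those of $\eta_1,\eta_2,\tilde y_1,\tilde y_2$. Cancelling these principal parts leaves finitely many elements of $B$. So, for large $D$, the functions $1,z,\eta_r$ span $E$.

On $\mathbb A_E$ define
$$q_a:=H(a)[\hat z-z(a)]-\hat\Lambda_a,\qquad f_r:=\|\hat\eta_r\|^2+\hat{\tilde y}_r+\tfrac12q_0.$$
The spanning property shows that $f_r$ has a positive definite Hessian. By (4.11), each $q_a$ vanishes along the curve $x(\cdot)$, and $f_r(x(t))=y_r(t)$.

The pairs $(G,e)$, with $G$ symmetric and $G[z]=e\in E$, form a finite-dimensional vector space. In it choose a polytopal neighbourhood of $(\frac12\mathrm{Id},\frac12\Lambda_0)$ whose vertices $(G_i,e_i)$ satisfy $G_i\succ0$. Let
$$C:=\{x\in\mathbb A_E\mid G_i[\hat z]\le\hat e_i\text{ for all }i\}.$$
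For small $a$, we have $x(a)\in C$ and $q_a-\frac12q_0\le0$ on $C$. If also $\alpha_1(a),\alpha_2(a)\ge0$, then (4.8) gives on $C$
$$\ell_a(f_1,f_2)=\sum_r\alpha_r(a)\|\hat\eta_r-\eta_r(a)\|^2+H(a)[\hat z-z(a)]-\big(q_a-\tfrac12q_0\big)\ge0.\tag{4.12}$$

*Step 6: cutting off the arc.* Let $[b_1,b_2]$ be a short subinterval of the piece with endpoint $0$. If $y_r'(0)=0$, then $b_r=0$ and $\alpha_r(0)=1$. In this case put $F_r:=f_r$, so that $F_r\ge y_r(b_r)$ on $C$ by (4.12). Otherwise put
$$d_r(x):=\nabla f_r(x(b_r))^T(x-x(b_r)),\qquad F_r:=f_r+\max_{|u|\le1}\tfrac{u-1}2\,d_r.$$
Then $F_r\ge f_r$, and $F_r\ge f_r-d_r\ge y_r(b_r)$ by convexity. On a short interval, the derivative of $d_r(x(t))$ has the sign of $y_r'(0)$, which is positive for $r=1$ and negative for $r=2$. Hence $d_r(x(t))\ge0$ and $F_r(x(t))=y_r(t)$ on $[b_1,b_2]$.

The problem so obtained is of class (B). By (4.12) and Lemma 2.3(i), its profile is $\varphi|_{[b_1,b_2]}$. □

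## 5 Pareto fronts under ball and spectrahedral uncertainty

Once discs are allowed, admissibility is the only restriction.

**Theorem 5.1** (Classification of ball and spectrahedral fronts) *For a function $\varphi$ on a nondegenerate compact interval, the following statements are equivalent.*

(i) *$\varphi$ is the profile of a problem (RP) with $Q^1,Q^2\succ0$ and spectrahedral uncertainty.*

(ii) *$\varphi$ is the profile of such a problem of class (D).*

(iii) *$\varphi$ is admissible.*

**Proof** In view of Proposition 2.2, only (iii) ⟹ (ii) needs proof. By Lemma 2.3(ii), we may work on one side of a point $\bar t$.

Put $d:=|t-\bar t|$, and let $s$ be $\varphi$ minus its one-sided tangent at $\bar t$. By strong convexity, the Puiseux series of $s$ begins with $cd^\theta$, where $c>0$ and $1<\theta\le2$. Choose $e$ such that $s$ is analytic in $d^{1/e}$ and $\theta e=2m$ is even. In the parameter $\tau:=s^{1/(2m)}$, and with $u:=\tau^m$, we have
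$$s=u^2,\qquad d=c'\tau^e+\cdots\in\mathcal O,\qquad c'>0,\qquad m\le e<2m.$$
From now on $a$ denotes a value of $\tau$. The tangent functional at the corresponding point gives the kernel
$$\ell_a(y)=\delta s-\frac{s'(a)}{d'(a)}\,\delta d.$$

For a large constant $R$, let $B_0\subset\mathcal O$ be the normalization of
$$\mathbb R\Big[\tau,\ d/u,\ \sqrt{R^2-\tau^2-(d/u)^2}\Big].$$
It has dimension one, and its real points form a compact set. Its localization at $\mathfrak p:=B_0\cap\tau\mathcal O$ is a discrete valuation ring with parameter $\tau$. The subalgebra $B:=\mathbb R+uB_0$ contains $s,d,y_1,y_2$. Take $\sigma$ and $W$ from Lemma 2.4 for $B$.

For a subspace $E\subset B$, let $\mathcal C(E)$ be the set of finite sums of kernels
$$\lambda(a)\,\mu\,(\delta v)^2\qquad\text{with }\mu,\ \mu v,\ \mu v^2\in E,\tag{5.1}$$
where $\lambda,\mu,v\in\mathcal O$, and $\lambda,\mu$ are nonnegative for small positive arguments.

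We use the following observation (cf. Scheiderer, 2021, Proposition 3.5).

(∗) *If $\gamma\in\mathcal O\otimes E$ for a subspace $E\subset\mathcal O$, and $\gamma(0,0)>0$, then $\gamma=\sum\lambda_i(a)\mu_i$ with $\mu_i\in E$ and $\lambda_i(0),\mu_i(0)>0$.*

To see this, assume $E$ finite-dimensional, and choose a basis $(\mu_i)$ in the half-space $\{\mu(0)>0\}$ with $\sum\mu_i=\gamma(0,\cdot)$.

*Step 1: a positivity criterion.* Let $\Xi\in\mathcal R:=\mathcal O\otimes B_0$ have the expansion
$$\Xi=(\tau-a)^2\big(\Xi_k+\text{terms of degree}>k\big),$$
where $\Xi_k$ is a form of degree $k$ whose $k+1$ coefficients are all positive. We claim that $u\,\Xi\in\mathcal C(B)$.

Let $J$ be the ideal of the noetherian ring $\mathcal R$ generated by the $\delta v$, $v\in B_0$, and let $\mathfrak M:=(a,\mathfrak p)$. Since $\mathcal R/J=\mathcal O$ is local, $\mathfrak M$ is the only maximal ideal containing $J^2\mathfrak M^k$. Membership in $J^2\mathfrak M^k$ can therefore be tested in the completion at $\mathfrak M$. This completion is $\mathbb R[[a,\tau]]$, and $J$ generates the ideal $(\tau-a)$ in it.

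The ideal $J^2\mathfrak M^k$ has finitely many generators $g_i$ of the form $a^j\mu(\delta v)^2$ with $\mu,v\in B_0$. After changing signs, each $\mu$ is nonnegative for small $\tau>0$. For small $\varepsilon>0$, the leading form of $(\Xi-\varepsilon\sum g_i)/(\tau-a)^2$ still has positive coefficients $c_j$. Then
$$\Xi-\varepsilon\sum_ig_i-\sum_jc_ja^j\tau^{k-j}(\delta\tau)^2\in J^2\mathfrak M^{k+1}=\sum_i\mathfrak Mg_i.$$
Thus $\Xi=\sum\gamma_ig_i+\sum c_ja^j\tau^{k-j}(\delta\tau)^2$ with $\gamma_i(0,0)=\varepsilon$. The claim follows from (∗) and the inclusion $uB_0\subset B$.

*Step 2: dominating the generators.* Let $v_j$ run over the sums $\sigma_i+\sigma_{i'}$ with $i\le i'$, and write $v_j=v_j(0)+uh_j$ with $h_j\in B_0$. Fix $\varepsilon_0>0$ with $\varepsilon_0\sum h_j(0)^2<\theta-1$. We claim that
$$\Lambda:=\ell_a(y)-\varepsilon_0\sum_j(\delta v_j)^2\in\mathcal C(B).\tag{5.2}$$

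At $\tau=0$, the kernel $\Lambda$ equals $\lambda(a)a^{2m}$, where $\lambda\in\mathcal O$ and $\lambda(0)=\theta-1-\varepsilon_0\sum h_j(0)^2>0$. Since $B=\mathbb R+uB_0$, we can write
$$\Lambda=\lambda(a)(\delta u)^2+u\,\Xi,\qquad\Xi\in\mathcal R.$$
The series $\Xi$ is divisible by $(\tau-a)^2$ and has order at least $m$. The lowest-degree part of $\ell_a(y)$ is $\tau^{2m}-\theta a^{2m-e}\tau^e+(\theta-1)a^{2m}$. Hence the part of $\Xi$ of degree $m$ is
$$(2-\theta)\tau^m-\theta a^{2m-e}\tau^{e-m}+2(\theta-1)a^m.\tag{5.3}$$

Suppose first that $\theta<2$, so that $0<e-m<m$. Write the quotient of (5.3) by $(\tau-a)^2$ as $\sum_{i=0}^{m-2}c_i\tau^ia^{m-2-i}$, and put $c_{-1}=c_{m-1}=0$. The second differences of this sequence are coefficients of (5.3). So the sequence is piecewise linear with a single break, and $c_0=2(\theta-1)>0$. Thus $c_0,\dots,c_{m-2}$ are positive, and Step 1 proves (5.2).

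Suppose next that $\theta=2$. Then (5.3) vanishes and $\Xi$ has order at least $m+1$. For $v:=u(1-K\tau)\in B$ we have $\delta v=(1-Ka)\delta u-Ku\,\delta\tau$. Therefore
$$\Lambda=\frac{\lambda(a)}{(1-Ka)^2}(\delta v)^2+u\,\Xi',$$
where $\Xi'\in\mathcal R$ is divisible by $(\tau-a)^2$ as a series, and
$$\Xi'=\Xi+2K\lambda(0)(\tau-a)^2\sum_{j=0}^{m-1}a^j\tau^{m-1-j}+(\text{terms of degree}\ge m+2).$$
For large $K$, Step 1 applies to $\Xi'$ and again proves (5.2).

*Step 3: dominating all variables.* Choose $D\ge2$ such that $E:=W^D$ contains $y_1,y_2$ and $\Lambda\in\mathcal C(E)$. The entries of $z:=\sigma^{\otimes D}$ span $E$, and $\|z\|^2=1$. Put
$$\kappa:=1-\sigma(a)^T\sigma=\tfrac12\|\delta\sigma\|^2=-\sigma(a)^T\delta\sigma.$$
By polarization, both $\kappa$ and $\kappa^2$ are $\mathcal O$-combinations of the $(\delta v_j)^2$. For a polynomial $\pi$ of degree $D-2$, we have
$$\|\delta z\|^2=2-2(1-\kappa)^D=2D\kappa+\kappa^2\pi(\kappa)=\sum_j\gamma_j\,(\delta v_j)^2,\qquad\gamma_j\in\mathcal O\otimes W^{D-2}.$$
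For small $\varepsilon>0$, observation (∗) shows that $\sum_j(\varepsilon_0-\varepsilon\gamma_j)(\delta v_j)^2\in\mathcal C(E)$. Adding $\Lambda$ gives an identity in $\mathcal O\otimes E$,
$$\ell_a(y)=\varepsilon\big(2-2z(a)^Tz\big)+\sum_i\lambda_i(a)\,\mu_i\,(w_i-w_i(a))^2,\tag{5.4}$$
whose summands have the form (5.1).

*Step 4: the optimization problem.* Put $A_{ij}:=\widehat{\mu_iw_i^{\,j}}$ for $j=0,1,2$. On $\mathbb A_E$ impose the robust linear constraints
$$v_1(A_{i0}-A_{i2})+2v_2A_{i1}\le A_{i0}+A_{i2}\qquad\text{for all }v\in\mathbb R^2\text{ with }\|v\|\le1.$$
The $i$th constraint says that $\begin{pmatrix}A_{i0}&A_{i1}\\A_{i1}&A_{i2}\end{pmatrix}\succeq0$, so it holds at $x(a)$ for small $a\ge0$. Add two certain linear constraints that confine $\hat y_1-\hat y_2$ to the chosen short interval with endpoint $\bar t$. Take the objectives
$$f_r:=\hat y_r+\varepsilon(\|\hat z\|^2-1).$$

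They have the same positive definite Hessian, and $f_r(x(a))=y_r(a)$. At every feasible point, (5.4) gives
$$\ell_a(f_1,f_2)=\varepsilon\|\hat z-z(a)\|^2+\sum_i\lambda_i(a)\big(A_{i2}-2w_i(a)A_{i1}+w_i(a)^2A_{i0}\big)\ge0$$
for all small $a\ge0$. Since $f_1-f_2=\hat y_1-\hat y_2$, Lemma 2.3(i) completes the proof. □

## 6 Conclusion and perspectives

For two objectives with positive definite Hessians, we have determined all robust Pareto fronts under polytopic, box, ball and spectrahedral uncertainty. Boxes produce the same fronts as arbitrary polytopes, and discs the same fronts as arbitrary spectrahedra. Membership in the first class depends on the analytic continuation of the front, including real branches far from it. The examples below show that the first class is strictly smaller than the second.

Our theorems do not cover singular objective Hessians or three or more objectives. The proofs also give no bound on the size of a realizing problem. A natural next question is whether this size can be bounded in terms of the number and the algebraic degrees of the pieces of the front.

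## Appendix: Examples

**Example 7.1** (A front that reveals its uncertainty) Take one variable, no constraints, and the unit disc as uncertainty set, with $f_1(x,u)=x^2+u_1x+u_2$ and $f_2=f_1-x$. The profile is $\varphi(t)=t^2+\sqrt{1+t^2}$, on the interval where $0\le\varphi'\le1$. Its algebraic curve also contains the branch $y_1=t^2-\sqrt{1+t^2}$, so (b) fails at every point. Hence no subarc of this front, however short, lies on a polytopic front.

**Example 7.2** (A fractional exponent) Let $\varphi(t)=t^2+t^{8/3}$. The real points of $(y_1-t^2)^3=t^8$ form the graph of a convex function of superlinear growth. So $\varphi$ is a polytopic profile on $[\varepsilon,\frac14]$ for every $\varepsilon\in(0,\frac14)$. On $[0,\frac14]$ it is not a polytopic profile, by Theorem 3.1, but it is a profile of class (D).

**Example 7.3** (Condition (b) beyond the endpoint) Let $\varphi(t)=(t^2-1)^2$ on $[1,1.1]$. This admissible polynomial satisfies (a) and (c), and all its tangents over $[1,1.1]$ support its whole graph. However, the tangents at points slightly to the left of $1$ pass above the point $(-1,0)$ of the graph. So $\varphi$ is a polytopic profile on $[1+\varepsilon,1.1]$ for every $\varepsilon\in(0,0.1)$, but not on $[1,1.1]$.

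**Example 7.4** (A singular point on the front) The irreducible quartic $2t^4-3t^2s+s^2(1-s)^2=0$ has a compact real locus, on which $s>0$ except at the origin. There it has two tangent analytic branches, $\psi(t)=t^2+\cdots$ and $2t^2+\cdots$. The tangents of $\psi$ near $0$ therefore support the whole real locus. By Theorem 4.1, $\varphi(t)=t/2+\psi(t)$ is a polytopic profile on an interval around $0$, although its algebraic curve is singular there.

## References

- Auger, A., Brockhoff, D., Opravš, L., & Tušar, T. (2026). Pareto set characterization in constrained multiobjective optimization and the COBI problem generator. arXiv:2604.09131.
- Ben-Tal, A., El Ghaoui, L., & Nemirovski, A. (2009). *Robust optimization*. Princeton University Press.
- Bochnak, J., Coste, M., & Roy, M.-F. (1998). *Real algebraic geometry*. Springer.
- Bonnans, J. F., & Shapiro, A. (2000). *Perturbation analysis of optimization problems*. Springer.
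- Chuong, T. D., Mak-Hau, V. H., Yearwood, J., Dazeley, R., Nguyen, M.-T., & Cao, T. (2022). Robust Pareto solutions for convex quadratic multiobjective optimization problems under data uncertainty. *Annals of Operations Research*, 319, 1533–1564.
- Ehrgott, M., Ide, J., & Schöbel, A. (2014). Minmax robustness for multi-objective optimization problems. *European Journal of Operational Research*, 239, 17–31.
- Gouveia, J., Parrilo, P. A., & Thomas, R. R. (2013). Lifts of convex sets and cone factorizations. *Mathematics of Operations Research*, 38, 248–264.
- Helton, J. W., & Nie, J. (2010). Semidefinite representation of convex sets. *Mathematical Programming*, 122, 21–64.
- Kuroiwa, D., & Lee, G. M. (2012). On robust multiobjective optimization. *Vietnam Journal of Mathematics*, 40, 305–317.
- Scheiderer, C. (2021). Second-order cone representation for convex sets in the plane. *SIAM Journal on Applied Algebra and Geometry*, 5, 114–139.
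- Scheiderer, C. (2025). Smooth hyperbolicity cones are second-order cone representable. arXiv:2509.17121.
- Schmüdgen, K. (1991). The K-moment problem for compact semi-algebraic sets. *Mathematische Annalen*, 289, 203–206.
- Stichtenoth, H. (2009). *Algebraic function fields and codes* (2nd ed.). Springer.
- Touré, C., Auger, A., Brockhoff, D., & Hansen, N. (2019). On bi-objective convex-quadratic problems. In *Evolutionary multi-criterion optimization (EMO 2019)*. Springer.
- van Rooij, H., Vermeersch, C., Deferme, M., & De Moor, B. (2026). Computing the Pareto front by polynomial elimination, with an application from system identification. arXiv:2604.02806.
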